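# Learning Tree Ensembles in Fixed Dimension with Polylogarithmic Dependence on the Margin

Claude

*Autonomous unpublished manuscript*

## Abstract

The guarantees of regularized gradient boosting deteriorate polynomially as the margin $\rho$ shrinks, although about $k$ examples determine the sign of an ensemble with $k$ leaves. We show that in fixed dimension efficient algorithms need not pay this price. For every input dimension $d$ and every $\epsilon>0$, we give a boosting algorithm that competes, under every distribution, with all tree ensembles whose leaf values lie in $[-1,1]$. From $m$ examples it attains error $O(\kappa^{\epsilon}\widehat R_\rho+\kappa^{1+\epsilon}\log^2m/m)$. Here $\widehat R_\rho$ is the empirical margin loss of the ensemble, $\kappa=k+\log^{p}(1/\rho)$, and $p$ and the hidden constant depend only on $d$ and $\epsilon$. For separable data with $\log^p(1/\rho)\le k$, this is optimal up to $k^\epsilon$ and logarithms. The running time, in real arithmetic, is a polynomial whose degree does not depend on $d$ or $\epsilon$. The algorithm is improper, since its base predictors are kernel smoothers. It rests on a structural theorem: any point set with boundedly many categorical features admits a single kernel of small trace that is aligned with all linear threshold labelings whose weights have bit length at most a small power of the number of points.

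## 1 Introduction

Sums of regression trees are a standard model for classifying tabular data. They are usually fitted by gradient boosting [Friedman, 2001], with penalties on the number and the values of the leaves [Chen and Guestrin, 2016]. Building on Deep Boosting [Cortes et al., 2014], Cortes, Mohri and Storcheus [2019] justified these penalties by a margin bound and derived from it the algorithm RGB. Their aim was an efficient form of Structural Risk Minimization (SRM) over tree ensembles.

Like the classical analysis of boosting [Schapire et al., 1998], their bound divides the complexity of the ensemble by its margin $\rho$. Statistically this is unnecessary. The signs of ensembles with $k$ leaves have VC-dimension nearly linear in $k$, so exhaustive search learns them at the rate $\widetilde O(k/m)$ whatever the margin. The margin serves to replace that search by a convex problem. It can be very small, because the trees of an ensemble may nearly cancel on the data.

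Is a polynomial dependence on $1/\rho$ the price of efficiency? The efficient methods known to us are of two kinds. Boosting and Winnow [Littlestone, 1988] have guarantees polynomial in $1/\rho$. Partitioning methods [Bshouty et al., 1998] need no margin, but they treat the ensemble as a subdivision into about $k^d$ regions. Optimal single trees, which can be computed in time $m^{O(d)}$ [Kobourov et al., 2022] and satisfy oracle inequalities [Xu et al., 2026], are of the second kind. The rates of Ki and Guntuboyina [2026] for the XGBoost function class concern regression and depend on the norm of the leaf values. The question is an instance of attribute-efficient learning of halfspaces with large weights [Blum, 1992, Klivans and Servedio, 2006].

We prove that in fixed dimension the answer is no (Theorem 2). The complexity term that a polynomial-time learner must pay is at most $(k+\operatorname{polylog}(1/\rho))^{1+\epsilon}$, with no assumption on the distribution. Our learner also tolerates arbitrary label noise, which it amplifies by the $\epsilon$-th power of the same quantity. To our knowledge, this is the first efficient guarantee that is nearly linear in $k$ without being polynomial in $1/\rho$.

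The main step is a statement about halfspaces (Theorem 1). Under the uniform distribution on the Boolean cube, every halfspace has constant correlation with an affine function [Gotsman and Linial, 1994]. For general point sets in dimension $q$, outlier removal [Blum et al., 1998, Dunagan and Vempala, 2004] and the Forster transform [Forster, 2002, Diakonikolas et al., 2021] restore a correlation that is inverse polynomial in $q$. For points with boundedly many categorical features, and weights of moderate bit length, we reduce this loss to an arbitrarily small power of the number of points. Our features are computed from the unlabeled points, in the spirit of the feature adaptation of Kelner et al. [2023].

Section 2 describes the setting and relates weak learning to kernel alignment. Section 3 states the guarantees and Section 4 gives the algorithm. Section 5 shows that trees cannot take the place of our base predictors. The main proofs are in the Appendix.

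## 2 Boosting with Adapted Kernels

### 2.1 Tree Ensembles and Margins

A sample $S=((x_1,y_1),\dots,(x_m,y_m))$ is drawn i.i.d. from a distribution $\mathcal D$ on $\mathbb R^d\times\{-1,1\}$. Trees split by thresholding one coordinate. Let $\mathcal F_k$ be the set of sums of trees that have at most $k$ leaves in total and leaf values in $[-1,1]$. The depths and the number of trees are otherwise unrestricted.

We write $R(f)=\mathbb P[yf(x)\le0]$ for the error and $\widehat R_S(f)$ for the empirical error. The margin loss $\widehat R_{S,\rho}(f)$ is the fraction of $S$ on which $yf(x)\le\rho$.

Running times count exact operations on real numbers, including exponentials and logarithms. The eigendecomposition of a symmetric matrix is a primitive of polynomial cost. The symbol $\|\cdot\|$ denotes the Euclidean norm or the operator norm.

### 2.2 The Edge as a Kernel Alignment

The *edge* of $h\colon\mathbb R^d\to[-1,1]$ under a distribution $Q$ on examples is $\mathbb E_Q[yh(x)]$. Suppose that a deterministic rule assigns to every list of $n$ points a symmetric matrix $\mathbf K$ with zero diagonal and $\sum_j|\mathbf K_{ij}|\le1$ for all $i$.

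Such a rule defines a random base predictor. Draw a uniform position $i\in[n]$, and fill the other $n-1$ positions with independent examples from $Q$. Given $x$, put it in position $i$, compute $\mathbf K$, and return

$$h(x)=\sum_{j\ne i}\mathbf K_{ij}\,y_j\in[-1,1]. \tag{1}$$

If $(x,y)$ is also drawn from $Q$, the completed list is i.i.d. and independent of $i$. Hence

$$\mathbb E_h\,\mathbb E_Q[yh(x)]=\frac1n\,\mathbb E_{Q^n}\big[\mathbf y^\top\mathbf K\mathbf y\big]. \tag{2}$$

This is the leave-one-out argument of Haussler et al. [1994]. The quadratic form is a kernel-target alignment [Cristianini et al., 2001]. We therefore need one kernel, built without labels, that is aligned with every possible target.

## 3 Learning Guarantees

We begin with $L$ categorical features, viewed as $L$ partitions of the points into cells.

**Theorem 1.** *Fix $L\ge1$ and $\epsilon\in(0,1)$. There are $c>0$, $n_0$ and a deterministic algorithm with the following property. Given partitions $\mathcal P_1,\dots,\mathcal P_L$ of $[n]$, where $n\ge n_0$, with $q$ cells in total, it computes a positive semidefinite matrix $\mathbf K$ such that*

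$$\max_i\sum_j|\mathbf K_{ij}|\le1,\qquad \operatorname{tr}\mathbf K\le q,\qquad \mathbf y^\top\mathbf K\mathbf y\ge n^{1-\epsilon}.$$

*The last inequality holds for every $\mathbf y\in\{-1,1\}^n$ for which there are cell weights $|\theta_a|\le\exp(n^c)$ with $y_i\sum_{a\ni i}\theta_a\ge1$ for all $i$. The running time is $C(L,\epsilon)\,n^{O(1)}$, with an absolute exponent.*

The trace bound excludes the identity matrix. When $q\ll n^{1-\epsilon}$, almost all of the alignment comes from off-diagonal entries, which by (2) are useful for prediction. Boosting the resulting predictors gives our main result.

**Theorem 2.** *Fix $d\ge1$ and $\epsilon>0$. There are constants $C$ and $p$, depending only on $d$ and $\epsilon$, such that the following holds for every $\mathcal D$, $m\ge2$ and $\delta\in(0,1/2)$. With probability at least $1-\delta$ over the sample and the algorithm, the output $F$ of Algorithm 1 satisfies*

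$$R(F)\le C\kappa^{\epsilon}\,\widehat R_{S,\rho}(f)+C\,\frac{\kappa^{1+\epsilon}\log^2m+\log(1/\delta)}{m},\qquad \kappa=k+\log^p\frac1\rho,$$

*simultaneously for all $k\ge1$, $f\in\mathcal F_k$ and $\rho\in(0,1]$. Training and evaluating $F$ take $C\,(m\log(1/\delta))^{O(1)}$ operations, with an absolute exponent.*

The algorithm is given neither $k$ nor $\rho$. For ensembles stored in finite precision, no margin assumption remains.

**Corollary 3.** *Suppose that $R(f)=0$ for some $f\in\mathcal F_k$ whose leaf values are multiples of $2^{-B}$, where $(B+1)^p\le k$. Then, with probability at least $1-\delta$,*

$$R(F)=O_{d,\epsilon}\Big(\frac{k^{1+\epsilon}\log^2m+\log(1/\delta)}{m}\Big).$$

This is Theorem 2 with $\rho=2^{-B-1}$. A single tree with $k$ leaves shatters $k$ points, so for $m\ge k$ no learner has a worst-case rate better than $k/m$ [Ehrenfeucht et al., 1989].

The corollary also applies to the infinite attribute model of Blum [1992] when each example has at most $d$ active attributes. Number the attributes from 1, list the active ones in increasing order, and pad with zeros. Testing for a given attribute in a given position takes a tree with three leaves. A halfspace with $k$ relevant attributes is thus an ensemble with at most $3dk+1$ leaves.

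## 4 Algorithm

### 4.1 Randomized Base Predictors

On a list of $n$ points, every leaf is a union of few cells from a bounded number of grids. The small cells used by an ensemble cover few points, so they can be treated as noise. The large cells are few, so Theorem 1 gives a kernel of small trace.

**Lemma 4.** *Fix $d$ and $\alpha\in(0,1/10)$. There are $c>0$, $n_0$ and a polynomial-time rule as in Section 2.2, defined for $n\ge n_0$, with the following property. If $k\le n^{1-5\alpha}$ and $0\le\log(1/\rho)\le n^c$, then for all $x_1,\dots,x_n\in\mathbb R^d$, $\mathbf y\in\{-1,1\}^n$ and $f\in\mathcal F_k$,*

$$\mathbf y^\top\mathbf K\mathbf y\ge\tfrac12n^{1-\alpha}-4\,\big|\{i:y_if(x_i)\le\rho\}\big|.$$

### 4.2 Gradient Steps with Capped Weights

To keep noisy examples from dominating, we descend on the soft-margin potential of Shalev-Shwartz and Singer [2010]. For $\omega\in[1/m,1]$, let

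$$\Psi_\omega(F)=\max_{Q}\ \big\{-\mathbb E_Q[yF(x)]-\mathrm{KL}(Q\,\|\,\mathrm{uniform})\big\}, \tag{3}$$

where $Q$ ranges over the distributions on $S$ with all $Q_i\le1/(\omega m)$. The maximizer is $Q_i=\min\{1/(\omega m),\lambda e^{-y_iF(x_i)}\}$ for a normalizing constant $\lambda$. The following fact is standard.

**Lemma 5.** *Start from $F=0$ and make $T>2\gamma^{-2}\log m$ updates $F\leftarrow F+\gamma h$, where each $h$ takes values in $[-1,1]$ and has edge at least $\gamma$ under the current maximizer of (3). Then $\widehat R_S(F)<\omega$.*

### 4.3 Pseudocode

Choose $\alpha<1/10$ with $(1+2\alpha)/(1-5\alpha)\le1+\epsilon$, and use the rule of Lemma 4. Put $\gamma_n=n^{-\alpha}/8$ and $T_n=\lfloor2\gamma_n^{-2}\log m\rfloor+1$. As in RGB, each round samples several candidates and keeps the best. The complexity parameter $n$ is selected by SRM at the end.

**Algorithm 1.** Input: $S$ and $\delta$.

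1. For each power of two $n\ge n_0$ with $2nT_n\le m$, and each $\omega\in\{1,\frac12,\frac14,\dots\}$ with $\omega\ge1/m$, set $F_{n,\omega}=0$ and repeat $T_n$ times:
   - Compute the maximizer $Q$ of (3) at $F_{n,\omega}$.
   - Draw $\lceil\gamma_n^{-1}\log(2m^3/\delta)\rceil$ independent predictors (1) from $Q$.
   - Add $\gamma_nh$ to $F_{n,\omega}$, where $h$ is the one with the largest edge under $Q$.
2. Return the $F_{n,\omega}$ that minimizes $\widehat R_S(F_{n,\omega})+4nT_n\log(m)/m$, or $0$ if there is none.

## 5 Comparison with Tree Base Predictors

On separable data, with $\log(1/\rho)$ at most a small power of $k$, Lemma 4 gives base predictors that use $k^{1+O(\alpha)}$ examples and have edge $k^{-O(\alpha)}$. Trees of comparable size have no such guarantee, even in the plane and even with an exact search.

Fix $r\ge2$ and let $\bar u\in\{0,\dots,r-1\}$ denote $u$ modulo $r$. Take the uniform distribution on the points $(u,v)\in\{0,\dots,r^2-1\}^2$ with $\bar v-\bar u\in\{0,1\}$. There are at least $r^3$ of them. Label them by the sign of $f=(\bar u-\bar v+\frac12)/r$. This is a sum of two trees with $k=2r^2$ leaves in total, and $yf=1/(2r)$ at every point.

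Temporarily add the $r^2$ points with $(\bar u,\bar v)=(r-1,0)$, labeled $-1$. The sum of the labels in a box $I\times[v_0,v_1]$ then telescopes to

$$|\{u\in I:u\equiv v_1\}|-|\{u\in I:u\equiv v_0-1\}|\in\{-1,0,1\}.$$

Hence, under the original distribution, a tree with $\ell$ leaves and values in $[-1,1]$ has edge at most $(\ell+r^2)/r^3=O((\ell+k)k^{-3/2})$. For $\ell=k^{1+O(\alpha)}$, this is $k^{-1/2+O(\alpha)}$.

## 6 Conclusion

In fixed dimension, an efficient learner can compete with tree ensembles at a cost nearly linear in their number of leaves and polylogarithmic in their inverse margin.

The result has limits. The constants $C$ and $p$ grow very quickly with $d$ and $1/\epsilon$, so we make no practical claim. The bound of Cortes et al. [2019] is far better in its dependence on $d$, and it has coefficient one on the margin loss. Coefficient one should not be expected from an efficient learner with nearly linear sample size. Assuming that random 3-CNF formulas of polynomial density are hard to refute, Daniely et al. [2013] rule this out for halfspaces over 3-sparse vectors, which are sums of three trees. We leave open whether the dependence on $\rho$ can be removed entirely, and whether the output can be a small tree ensemble.

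## References

- S. Arora, B. Barak, D. Steurer. Subexponential algorithms for unique games and related problems. *FOCS*, 2010.
- J. Bentley, H. Maurer. Efficient worst-case data structures for range searching. *Acta Informatica*, 1980.
- A. Blum. Learning Boolean functions in an infinite attribute space. *Machine Learning*, 1992.
- A. Blum, A. Frieze, R. Kannan, S. Vempala. A polynomial-time algorithm for learning noisy linear threshold functions. *Algorithmica*, 1998.
- N. Bshouty, S. Goldman, H. Mathias, S. Suri, H. Tamaki. Noise-tolerant distribution-free learning of general geometric concepts. *JACM*, 1998.
- T. Chen, C. Guestrin. XGBoost: a scalable tree boosting system. *KDD*, 2016.
- C. Cortes, M. Mohri, D. Storcheus. Regularized gradient boosting. *NeurIPS*, 2019.
- C. Cortes, M. Mohri, U. Syed. Deep boosting. *ICML*, 2014.
- N. Cristianini, J. Shawe-Taylor, A. Elisseeff, J. Kandola. On kernel-target alignment. *NIPS*, 2001.
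- A. Daniely, N. Linial, S. Shalev-Shwartz. More data speeds up training time in learning halfspaces over sparse vectors. *NIPS*, 2013.
- I. Diakonikolas, D. Kane, C. Tzamos. Forster decomposition and learning halfspaces with noise. *NeurIPS*, 2021.
- J. Dunagan, S. Vempala. Optimal outlier removal in high-dimensional spaces. *JCSS*, 2004.
- A. Ehrenfeucht, D. Haussler, M. Kearns, L. Valiant. A general lower bound on the number of examples needed for learning. *Information and Computation*, 1989.
- S. Evra, T. Kaufman. Bounded degree cosystolic expanders of every dimension. *STOC*, 2016.
- J. Forster. A linear lower bound on the unbounded error probabilistic communication complexity. *JCSS*, 2002.
- Y. Freund. Boosting a weak learning algorithm by majority. *Information and Computation*, 1995.
- J. Friedman. Greedy function approximation: a gradient boosting machine. *Annals of Statistics*, 2001.
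- H. Garland. $p$-adic curvature and the cohomology of discrete subgroups of $p$-adic groups. *Annals of Mathematics*, 1973.
- C. Gotsman, N. Linial. Spectral properties of threshold functions. *Combinatorica*, 1994.
- D. Haussler, N. Littlestone, M. Warmuth. Predicting $\{0,1\}$-functions on randomly drawn points. *Information and Computation*, 1994.
- J. Kelner, F. Koehler, R. Meka, D. Rohatgi. Feature adaptation for sparse linear regression. arXiv:2305.16892, 2023.
- D. Ki, A. Guntuboyina. What functions does XGBoost learn? arXiv:2601.05444, 2026.
- A. Klivans, R. Servedio. Toward attribute efficient learning of decision lists and parities. *JMLR*, 2006.
- S. Kobourov, M. Löffler, F. Montecchiani, M. Pilipczuk, I. Rutter, R. Seidel, M. Sorge, J. Wulms. The influence of dimensions on the complexity of computing decision trees. arXiv:2205.07756, 2022.
- N. Littlestone. Learning quickly when irrelevant attributes abound. *Machine Learning*, 1988.
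- N. Littlestone, M. Warmuth. Relating data compression and learnability. Manuscript, 1986.
- R. Schapire, Y. Freund, P. Bartlett, W. Lee. Boosting the margin. *Annals of Statistics*, 1998.
- S. Shalev-Shwartz, Y. Singer. On the equivalence of weak learnability and linear separability. *Machine Learning*, 2010.
- Z. Xu, S. Ghosh, Y. S. Tan. On the statistical optimality of optimal decision trees. arXiv:2603.05340, 2026.

# A Appendix

## A.1 Proof of Theorem 1

We first pass to a large subset on which the partitions mix. We then add features until no combination of them is nearly zero without being essentially zero. Finally, we show that a labeling uncorrelated with these features cannot be separable.

**Conventions.** A *type* is a nonempty subset of $[L]$. Put $N=2^L$ and $C_0=3+16N/\epsilon$. The number $c\in(0,1)$ is chosen last, $t_0=\lceil1/c\rceil$, and $n$ is large in terms of $L$, $\epsilon$ and $c$.

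A quantity is *mild* if it is at most $n^{\varphi(c)}$, where the function $\varphi$ depends only on $L$ and $\epsilon$ and tends to $0$ with $c$. Constants, powers of $\log n$, $n^c$, and products of boundedly many mild quantities are mild. Taking $t=\lceil\max(\varphi(c),c)^{-1/2}\rceil$ shows that

$$\text{if $R$ is mild, then $R^t\,n^{C_0/t}$ is mild for some integer } 1\le t\le t_0. \tag{4}$$

Let $\eta=\exp(-2n^c)$. A quantity is *negligible* if it is at most $n^{O(1)}\eta$. The letter $\nu$ denotes positive negligible quantities. Constants in $O(\cdot)$ depend only on $L$. Between matrices, $\le$ is entrywise and $\preceq$ is the semidefinite order. We write $1_X$ both for an indicator and for multiplication by it.

### Step 1: A mixing subset

**Lemma 6.** *One can compute a set $\Omega\subseteq[n]$ with $|\Omega|\ge n^{1-\epsilon/2}$ and, for each type $J$, a number $s_J$ and a partition of $\Omega$ into "$J$-cells", with the following properties.*

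1. *The $\{j\}$-cells are the nonempty traces of $\mathcal P_j$ on $\Omega$. If $I\subseteq J$, the $I$-cells refine the $J$-cells.*
2. *Each $J$-cell has between $s_J/\Lambda$ and $s_J$ points, where $\Lambda$ is mild.*
3. *Let $A_J(x,x')=1/s_J$ if $x$ and $x'$ share a $J$-cell, and $0$ otherwise. For all types $I,J$ and all $1\le t\le t_0$,*

$$(A_IA_JA_I)^{2t}\le n^{C_0/t}A_{I\cup J}. \tag{5}$$

*Proof.* We work in phases, starting from $U=[n]$. In a phase, the $J$-cells are the connected components of $U$, two points being adjacent when they share a cell of some $\mathcal P_j$ with $j\in J$. Attach to each point the sizes of its cells, rounded up to powers of two. Let $(s_J)$ be the most frequent vector and $U'$ the set of points that have it. Then $|U'|\ge|U|/\ell$, where $\ell=(2+\log_2n)^N$.

We now remove points from $U'$. Throughout the phase, the $s_J$ stay fixed and the cells are intersected with the current set. Each $A_J$ is then positive semidefinite and is a contraction in $\ell_1$ and $\ell_2$.

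Suppose that (5) fails for $(I,J,t)$. By positive semidefiniteness, it fails at a diagonal entry $(x,x)$. We extract a small cluster by the random walk argument of Arora et al. [2010]. Put $s=s_{I\cup J}$, $\mu=n^{-1/t}$ and $\psi_r=(A_IA_JA_I)^r1_{\{x\}}$. We have $\|\psi_0\|=1$ and $\|\psi_t\|^2>n^{C_0/t}/s\ge1/n$. So for some $r<t$,

$$\|\psi_{r+1}\|^2\ge\mu V,\qquad\text{where } V=\|\psi_r\|^2>n^{C_0/t}/s.$$

Let $g=A_I\psi_r$ and $h=A_Jg$. Both are nonnegative, with $\ell_1$-norm at most 1 and squared norm at most $V$. Also $\langle g,h\rangle\ge\|h\|^2\ge\|\psi_{r+1}\|^2\ge\mu V$. Since $gh=\min(g,h)\max(g,h)$, the Cauchy–Schwarz inequality gives $\|\min(g,h)\|^2\ge\mu^2V/2$.

Put $X_u=\{g>u\}$, $Y_u=\{h>u\}$ and $u_0=\mu^2V/8$. As $\int_0^{u_0}2u|X_u|\,du\le2u_0$, we have

$$\int_{u_0}^\infty2u\,|X_u\cap Y_u|\,du\ge\frac{\mu^2V}4,\qquad\int_0^\infty2u\,|X_u\cup Y_u|\,du\le2V.$$

Hence some $u\ge u_0$ satisfies

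$$|X_u\cap Y_u|\ge\frac{\mu^2}8|X_u\cup Y_u|>0,\qquad |X_u|\le\frac1{u_0}\le8s\,n^{-(C_0-2)/t}.$$

Record the cluster $X_u\cap Y_u$ and remove $X_u\cup Y_u$. No remaining point shares an $I$-cell or a $J$-cell with the cluster. Repeat until (5) holds for all triples.

Suppose first that at least half of $U'$ remains. Put $\Lambda=8N\ell$, and repeatedly delete any $J$-cell with fewer than $s_J/\Lambda$ points. At most $2|U|/s_J$ of the $J$-cells meet $U'$, so at most $2N|U|/\Lambda\le|U'|/4$ points are lost. Deletion preserves (5). We output what is left.

Otherwise, one triple $(I,J,t)$ accounts for at least $|U'|/(2N^2t_0)$ removed points. Start a new phase on the union of its clusters, which has at least $n^{-2/t}|U'|/(16N^2t_0)$ points. None of the numbers $s_H$ increases. The new $(I\cup J)$-cells lie inside clusters, so $s_{I\cup J}$ is multiplied by at most $16n^{-(C_0-2)/t}\le n^{-(C_0-3)/t}$.

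Since $1\le\prod_Hs_H\le n^{2N}$, the sum of $1/t$ over all restarts is at most $2N/(C_0-3)=\epsilon/8$. There are thus at most $t_0$ restarts, and $|\Omega|\ge n^{1-\epsilon/4}/\operatorname{polylog}n$. ∎

### Step 2: Two consequences of mixing

Call $X\subseteq\Omega$ *$\beta$-closed* if, for every type $J$, each $J$-cell $a$ either lies in $X$ or satisfies $|a\cap X|\le\beta s_J$. Intersections of $\beta$-closed sets are $\beta$-closed. So every set $X$ has a smallest $\beta$-closed superset $\operatorname{cl}_\beta X$, which is found by repeatedly adding violating cells. The next proof uses a hierarchy of thresholds, as in the fat-face arguments of Evra and Kaufman [2016].

**Lemma 7.** *If $\beta\le1$ and $1/\beta$ is mild, there is a mild $\Delta(\beta)$ such that $|\operatorname{cl}_\beta X|\le\Delta(\beta)|X|$ for all $X\subseteq\Omega$.*

*Proof.* Let $Y$ be a union of $I$-cells with $|Y|\le\xi s_{I\cup J}$. We use in turn $A_I1_Y\ge1_Y/\Lambda$, Jensen's inequality and (5):

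$$\sum_{J\text{-cells }a}\frac{|a\cap Y|^2}{s_J}=\langle1_Y,A_J1_Y\rangle\le\Lambda^2\langle1_Y,A_IA_JA_I1_Y\rangle\le\Lambda^2\big(\xi n^{C_0/t}\big)^{1/(2t)}|Y|. \tag{6}$$

Define thresholds $\beta/N=\beta_1\ge\dots\ge\beta_L$ and weights $w_0=1$, $w_r=w_{r-1}\beta_r/(4N)$. For $r\ge2$, choose $\beta_r$ so that the coefficient of $|Y|$ in (6), at $\xi=\beta_r$, is at most $w_{r-1}\beta_{r-1}^2/(4N)$ for some $t\le t_0$. By (4), each $1/\beta_r$ can be taken mild.

Set $X_\emptyset=X$. For each type $J$, grow a union $X_J$ of $J$-cells, initially empty. A $J$-cell $a$ with $|a\cap X_I|>\beta_{|J|}s_J$ is added to $X_J$ in either of two cases:

- (A) $I\subsetneq J$, where $I$ may be empty.
- (B) $I$ and $J$ are incomparable, the $(I\cup J)$-cell containing $a$ is not in $X_{I\cup J}$, and no addition of kind (A) is available.

When the process stops, $\bar X=\bigcup_IX_I$ is $\beta$-closed. Indeed, a $J$-cell not contained in $\bar X$ misses $X_I$ for $I\supseteq J$, and it has at most $\beta_1s_J$ points in each other $X_I$.

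Fix $I$ and $J$. The cells added to $X_J$ on account of $I$ by (A) have total size at most $|X_I|/\beta_{|J|}$. For (B), consider the last such addition inside a given $(I\cup J)$-cell, and let $Y$ be the part of $X_I$ in that cell at that time. Since (A) was unavailable, $|Y|\le\beta_rs_{I\cup J}$, where $r=|I\cup J|>\max(|I|,|J|)$. Each cell $a$ added there contributes at least $\beta_{r-1}^2|a|$ to the left side of (6). So the cells added by (B) have total size at most $w_{r-1}|X_I|/(4N)$.

In both cases, $w_{|J|}$ times the added size is at most $w_{|I|}|X_I|/(4N)$. Thus $\Sigma=\sum_Iw_{|I|}|X_I|$ satisfies $\Sigma\le|X|+\Sigma/4$, and $|\bar X|\le2|X|/w_L$. ∎

A *$J$-space* is a subspace $Z\subseteq\mathbb R^\Omega$ that is a direct sum of *blocks*, one supported on each $J$-cell. It is *$R$-flat* if its orthogonal projection satisfies $P(x,x)\le R/s_J$ for all $x$, and *flat* if this holds with $R$ mild. For an $R$-flat space, $|P|\le RA_J$ and each block has dimension at most $R$. Moreover, if $X$ is $\beta$-closed, then

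$$\|1_Xz\|^2\le R\beta\|z\|^2\quad\text{for every $z\in Z$ supported on $J$-cells not contained in $X$.} \tag{7}$$

**Lemma 8.** *Let $P_1,\dots,P_r$, with $2\le r=O(1)$, be projections onto flat spaces whose types have union $H$. For every constant $\tau>0$, the product $P_1\cdots P_r$ is within $r\tau$ in norm of a matrix that is block diagonal over the $H$-cells and has blocks of mild rank.*

*Proof.* Suppose that $|M|\le RA_I$ and $|M'|\le RA_J$ with $R$ mild, and let $Y=MM'$. Since $A_J^2\le A_J$, we have $|YY^\top|\le R^4A_IA_JA_I$.

Let $Q$ and $Q'$ project onto the left and right singular vectors of $Y$ with singular values above $\tau$. Then $Q\preceq\tau^{-4t}(YY^\top)^{2t}$. By (5) and (4), $Q(x,x)\le R'/s_{I\cup J}$ with $R'$ mild. The same holds for $Q'$.

Therefore $QYQ'$ is within $\tau$ of $Y$, has rank at most $R'$ on each $(I\cup J)$-cell, and satisfies $|QYQ'|\le R^2R'A_{I\cup J}$. Apply this truncation after each multiplication by a further projection. The errors add, because projections are contractions. ∎

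### Step 3: Removing near-dependencies

For a family of spaces $(Z_I)$, let $\partial$ map a tuple $\mathbf u=(u_I)\in\bigoplus_IZ_I$ to $\sum_Iu_I$. The direct sum is external, with $\|\mathbf u\|^2=\sum_I\|u_I\|^2$. The family is *stable* if every singular value of $\partial$ is either negligible or at least a positive constant depending only on $L$.

For a stable family, let $\mathbf u^\circ$ be the projection of $\mathbf u$ onto the right singular vectors of the second kind. Then

$$\|\partial\mathbf u-\partial\mathbf u^\circ\|\le\nu\|\mathbf u\|,\qquad\|\mathbf u^\circ\|\le\|\mathbf u\|,\qquad\|\mathbf u^\circ\|=O(\|\partial\mathbf u\|). \tag{8}$$

Conversely, a family is stable if, for some constant $C_1$, every $\mathbf u$ admits a tuple $\mathbf u'$ with

$$\|\partial\mathbf u-\partial\mathbf u'\|\le\nu\|\mathbf u\|,\qquad\|\mathbf u'\|\le\tfrac12\|\mathbf u\|+C_1\|\partial\mathbf u\|. \tag{9}$$

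To see this, let $\mathbf u$ be a unit right singular vector with singular value $\sigma\le1/(4C_1)$. Then $\|\mathbf u'\|\le3/4$, so $\nu\ge\sigma|\langle\mathbf u-\mathbf u',\mathbf u\rangle|\ge\sigma/4$.

To *delete* a set $X$ is to replace every $Z_I$ by $1_{X^c}Z_I$.

**Lemma 9.** *Delete a $\beta$-closed set $X$ from a stable family of $R$-flat spaces. If $R\beta$ is below a small enough constant, the result is stable and $2R$-flat, with stability constants that do not depend on $\beta$ or $X$.*

*Proof.* The blocks of cells inside $X$ vanish. On the others, (7) shows that restriction retains at least half of the squared norm. This gives flatness.

Lift a restricted tuple $\mathbf u$ to a tuple $\tilde{\mathbf u}$ of the original family, supported on cells not contained in $X$. By (7), $\|\tilde{\mathbf u}\|\le2\|\mathbf u\|$ and $\|\partial\tilde{\mathbf u}\|\le\|\partial\mathbf u\|+O(\sqrt{R\beta})\|\mathbf u\|$. By (8), the restriction of $\tilde{\mathbf u}^\circ$ satisfies (9). ∎

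**Lemma 10.** *One can compute a set $E\subseteq\Omega$ with $|E|\ge|\Omega|/2$ and a stable family of flat $J$-spaces $Z_J$, one for each type $J$, all supported on $E$. The space $Z_{\{j\}}$ is spanned by the functions $1_{a\cap E}$ with $a\in\mathcal P_j$.*

*Proof.* Start with $E=\Omega$ and the spaces $Z_{\{j\}}$, which are $\Lambda$-flat. Treat the other types in order of size, maintaining that $(Z_I)_{I\subseteq J}$ is stable for each treated type $J$. Let $H$ be the next type and $R$ a common flatness bound so far. We will delete at most $|\Omega|/(2N)$ points and construct $Z_H$.

Let $\partial$ be the sum map on $\bigoplus_{I\subsetneq H}Z_I$, let $\Gamma=\partial^\top\partial$, and let $P_I$ project onto $Z_I$. All operators below decompose over the $H$-cells.

*(a) There are few near-dependencies.* We use a local-to-global argument for a Laplacian, in the spirit of Garland [1973]. As a matrix indexed by types, $\Gamma$ has identity diagonal and off-diagonal entries $P_IP_{I'}$. For $B\subseteq H$, obtain $\Gamma_B$ by setting to zero the off-diagonal entries with $I\cup I'\not\subseteq B$.

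By induction, for $B\ne H$ the spectrum of $\Gamma_B$ lies in $[0,\nu^2]\cup[\sigma,N]$, for a constant $\sigma\in(0,1]$. Let $\phi\colon\mathbb R\to[0,1]$ be continuous, equal to 1 on $(-\infty,\sigma/2]$ and to 0 on $[\sigma,\infty)$. For $J\subsetneq H$, the operator $\phi(\Gamma_J)$ is a projection, and $\|\partial\phi(\Gamma_J)\|\le\nu$. Define

$$\mathcal L_B=\Gamma_B+\sum_{J\subsetneq H}\phi(\Gamma_{J\cap B}).$$

For $B\ne H$ we have $\mathcal L_B\succeq\Gamma_B+\phi(\Gamma_B)\succeq\sigma\,\mathrm{Id}$, so $\phi(\mathcal L_B)=0$. Consequently,

$$\phi(\mathcal L_H)=\sum_{B\subseteq H}(-1)^{|H\setminus B|}\phi(\mathcal L_B). \tag{10}$$

Approximate first the outer and then the inner occurrences of $\phi$ by polynomials. This gives one noncommutative polynomial in the off-diagonal entries of $\Gamma$, with bounded degree and coefficients. For each $B$, it is within $1/(4N)$ of $\phi(\mathcal L_B)$ once the entries with $I\cup I'\not\subseteq B$ are set to zero.

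In the alternating sum (10), every monomial cancels unless the types occurring in it have union $H$. A surviving monomial has at most one nonzero entry, which is a product $P_{I_1}\cdots P_{I_r}$ as in Lemma 8. So on each $H$-cell, $\phi(\mathcal L_H)$ is within $1/2$ of an operator of rank at most $D$, for a mild $D\ge1$. It follows that $\mathcal L_H$ has at most $D$ eigenvalues in $[0,\sigma/2]$ on each $H$-cell.

Now let $\mathbf g$ be a unit vector in the span of the eigenvectors of $\Gamma$ with eigenvalues in $((n\nu)^2,\sigma/4]$. Then $\mathbf g=\partial^\top v$ with $\|v\|\le1/(n\nu)$, so $\|\phi(\Gamma_J)\mathbf g\|\le1/n$. Hence $\langle\mathbf g,\mathcal L_H\mathbf g\rangle\le\sigma/4+N/n^2\le\sigma/2$. By the min-max principle, $\Gamma$ has at most $D$ such eigenvalues on each $H$-cell.

On each $H$-cell, we can therefore pick an open interval of length $\sigma/(8D+8)$ in $[\sigma/8,\sigma/4]$ that contains no eigenvalue of $\Gamma$. Let $\mathbb W$ be spanned by the eigenvectors above these intervals. Let $\mathbb G$ be spanned by those below them with eigenvalue greater than $(n\nu)^2$. Then $\mathbb G$ has dimension at most $D$ per cell, and $\|\mathbf b\|=O(\|\partial\mathbf b\|)$ for $\mathbf b\in\mathbb W$. Put $W=\partial\mathbb W$.

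*(b) Constructing $Z_H$.* We combine outlier removal [Dunagan and Vempala, 2004] with corrections from $W$. Let $\beta$ make $D\Pi\sqrt{R\beta}$ a small enough constant, where $\Pi=D\log(1+N/\eta^2)$. Both $\Pi$ and $1/\beta$ are mild, and so is $R'=4N\Pi\Lambda\Delta(\beta)$.

Maintain a set of marked points, initially empty, its $\beta$-closure $X$, and a linear map $\Theta\colon\mathbb G\to W$, initially zero. Put

$$U=1_{X^c}(\partial|_{\mathbb G}-\Theta).$$

Let $Z$ be the span of the left singular vectors of $U$ with singular value at least $\eta$, and let $P$ project onto $Z$. Apply the following rules while either is available in some $H$-cell $a$:

- If $P(x,x)>R'/s_H$ for some $x\in a$, mark $x$.
- If a unit vector $w\in W$ supported on $a$ has $\|Pw\|>1/2$, add $ww^\top U$ to $\Theta$.

Let $U_a$ be the part of $U$ on $a$. The potential $\log\det(\mathrm{Id}+\eta^{-2}U_a^\top U_a)$ is nonnegative and starts at most at $\Pi$. Enlarging $X$ can only decrease $U_a^\top U_a$.

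Each rule decreases $U_a^\top U_a$ by at least $U_a^\top ww^\top U_a$, where $w=1_{\{x\}}$ for the first rule. For the second rule, this holds because the new matrix is $(\mathrm{Id}-\bar w\bar w^\top)U_a$, where $\bar w=1_{X^c}w$ has norm at most 1 and $\bar w^\top U_a=w^\top U_a$. By the matrix determinant lemma, the potential falls by at least

$$w^\top U_a(\eta^2\mathrm{Id}+U_a^\top U_a)^{-1}U_a^\top w\ \ge\ \|Pw\|^2/2.$$

Each cell $a$ therefore receives at most $8\Pi$ corrections and at most $2\Pi s_H/R'\le2\Pi\Lambda|a|/R'$ marks. On termination, $\|\Theta\|=O(\Pi)$, and $|X|\le|\Omega|/(2N)$ by Lemma 7. The space $Z_H=Z$ is $R'$-flat, and

$$|\langle w,z\rangle|\le\tfrac12\|w\|\|z\|\qquad\text{for all }w\in W,\ z\in Z_H. \tag{11}$$

Delete $X$ from $E$ and from all earlier spaces. By Lemma 9, the earlier families remain stable and flat.

*(c) The new family is stable.* We keep $\partial$ and $\Gamma$ for the operators before the deletion. Let $\chi$ project a tuple onto the cells not contained in $X$. By (7),

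$$\|1_{X^c}\partial-\partial\chi\|=O(\sqrt{R\beta}). \tag{12}$$

So $\Gamma\chi$ and $\chi\Gamma$ are both within $O(\sqrt{R\beta})$ of $\partial^\top1_{X^c}\partial$. Let $P_{\mathbb W}$ project onto $\mathbb W$, and put $Y=(\mathrm{Id}-P_{\mathbb W})\chi P_{\mathbb W}$. On a cell whose chosen interval is $(\lambda_-,\lambda_+)$,

$$(\lambda_+-\lambda_-)\|Y\|\le\|Y\Gamma\|-\|\Gamma Y\|\le\|\chi\Gamma-\Gamma\chi\|.$$

Hence $\|Y\|=O(D\sqrt{R\beta})$.

Take a unit tuple of the new family $(Z_I)_{I\subseteq H}$. Its sum is $v=1_{X^c}\partial\mathbf u+z$, with $z\in Z_H$ and $\|\mathbf u\|\le2$. Let $\mathbf g$ be the component of $\mathbf u$ in $\mathbb G$. Then $1_{X^c}\partial\mathbf g=U\mathbf g+1_{X^c}\Theta\mathbf g$. Here $U\mathbf g$ is within $2\eta$ of $Z_H$, and $\Theta\mathbf g\in W$ has norm $O(\Pi)$. The component of $\mathbf u$ orthogonal to $\mathbb G$ and $\mathbb W$ has negligible image. So, up to a negligible error,

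$$v=1_{X^c}\partial\mathbf b+z',\qquad \mathbf b\in\mathbb W,\quad\|\mathbf b\|=O(\Pi),\quad z'\in Z_H.$$

Put $\mathbf b'=P_{\mathbb W}\chi\mathbf b$ and $\xi=D\Pi\sqrt{R\beta}$. The bound on $Y$ gives $\|\mathbf b'-\chi\mathbf b\|=O(\xi)$. With (12), this gives $\|\partial\mathbf b'+z'-v\|=O(\xi)$.

By (11), both $\|\partial\mathbf b'\|$ and $\|z'\|$ are $O(\|v\|+\xi)$. Hence so are $\|\mathbf b'\|$ and $\|\chi\mathbf b\|$. The tuple $(1_{X^c}\mathbf b,z')$ thus has sum $v$ up to a negligible error, and norm $O(\|v\|+\xi)$. Since $\xi$ is a small enough constant, this is (9).

The stage $H=[L]$ completes the proof. ∎

### Step 4: Alignment

Let $P_J$ be the projections onto the spaces of Lemma 10, and let $R$ be a common flatness bound. Set

$$\mathbf K=\frac1{NR}\sum_JP_J,$$

extended by zero outside $\Omega$. The row sums of $|P_J|$ are at most $R$, and there are at most $q$ cells of each type. This gives the first two claims of Theorem 1. The construction uses polynomially many operations on matrices of order at most $Nn$, with an absolute exponent.

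It remains to bound the alignment. Let $\beta_0$ make $R\beta_0$ a small enough constant. Let $\zeta\le\beta_0$, with $1/\zeta$ mild, make $\sqrt{\zeta\Lambda\Delta(\beta_0)}\log n$ at most a small enough constant. We claim that every $\mathbf y$ as in the theorem satisfies

$$\sum_J\|P_J\mathbf y\|^2\ge\frac{\zeta|\Omega|}{2\Delta(\zeta)}. \tag{13}$$

Given (13), $\mathbf y^\top\mathbf K\mathbf y$ is at least $n^{1-\epsilon/2}$ divided by a mild quantity. The theorem then follows by taking $c$ small.

Suppose that (13) fails. Call a $J$-cell $a$ *bad* if $\|1_aP_J\mathbf y\|^2>\zeta s_J$. The bad cells cover fewer than $|\Omega|/(2\Delta(\zeta))$ points, so the $\zeta$-closure $X$ of their union does not contain $E$. Delete $X$. By Lemma 9, the family remains stable and $2R$-flat.

For $z$ in the original block of a $J$-cell not contained in $X$, both $|\langle\mathbf y,z\rangle|$ and $|\langle\mathbf y,1_Xz\rangle|$ are at most $\sqrt{\zeta s_J}\|z\|$. Thus, after the deletion, every vector $z$ in a block of type $J$ satisfies

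$$|\langle\mathbf y,z\rangle|\le4\sqrt{\zeta s_J}\,\|z\|. \tag{14}$$

From now on, $\partial$ refers to this restricted family. Let $v=1_{E\setminus X}\sum_a\theta_a1_a$. Then $v=\partial\mathbf u$ with $\|\mathbf u\|\le\sqrt{Ln}\exp(n^c)$, and

$$\langle\mathbf y,v\rangle=\|v\|_1\ge1. \tag{15}$$

A negligible multiple of $\|\mathbf u\|$ is at most $n^{O(1)}\exp(-n^c)$. We write $\varepsilon_n$ for such quantities.

We decompose $v$ by levels, in the manner of Calderón and Zygmund. For $0\le i\le\lceil\log_2n\rceil$, let $X_i$ be the $\beta_0$-closure of the $\min(2^i,|\Omega|)$ points of $\Omega$ where $|v|$ is largest, with ties broken in a fixed order. These sets increase to $\Omega$, and

$$|X_i|\le2^i\Delta(\beta_0),\qquad\|1_{X_i^c}v\|\le2^{-i/2}\|v\|_1.$$

Put $\mathbf b_0=\mathbf u^\circ$. Given $\mathbf b_i$, write $\mathbf b_i=\mathbf h_i+\mathbf r_i$, where $\mathbf h_i$ is the part on cells contained in $X_i$, and put $\mathbf b_{i+1}=\mathbf r_i^\circ$. All these tuples have norm at most $\|\mathbf u\|$. By (8), $v$ is within $\varepsilon_n$ of $\partial(\mathbf h_0+\dots+\mathbf h_i+\mathbf r_i)$.

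Outside $X_i$, the function $\partial\mathbf r_i$ therefore agrees with $v$ up to $\varepsilon_n$. On $X_i$, its norm is $O(\sqrt{R\beta_0})\|\mathbf r_i\|$, by (7). Using (8) again,

$$\|\mathbf b_{i+1}\|\le O(2^{-i/2}\|v\|_1)+\tfrac12\|\mathbf b_i\|+\varepsilon_n.$$

Since $\|\mathbf b_0\|=O(\|v\|_1)$, induction gives $\|\mathbf h_i\|\le\|\mathbf b_i\|\le O(2^{-i/2}\|v\|_1)+\varepsilon_n$.

The numbers $s_J$, summed over all cells of all types contained in $X_i$, total at most $N\Lambda|X_i|$. The last $\mathbf r_i$ is zero. By (14) and the Cauchy–Schwarz inequality,

$$\langle\mathbf y,v\rangle\le\sum_i4\sqrt{\zeta N\Lambda|X_i|}\,\|\mathbf h_i\|+\varepsilon_n\le O\big(\sqrt{\zeta\Lambda\Delta(\beta_0)}\log n\big)\|v\|_1+\varepsilon_n\le\tfrac12\|v\|_1+\varepsilon_n.$$

This contradicts (15), which proves (13) and Theorem 1. ∎

## A.2 Proof of Lemma 4

We use a multilevel range decomposition [Bentley and Maurer, 1980]. Replace each coordinate by its rank in $\{0,\dots,n-1\}$, giving equal values equal ranks. Let $r=\lceil d/\alpha\rceil$ and $b=\lceil n^{1/r}\rceil$. At each level $\ell\in\{0,\dots,r-1\}$, cut the ranks into consecutive intervals of length $b^\ell$. Any interval of ranks is a disjoint union of at most $2b$ intervals from each level.

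Choosing one level per coordinate gives $L=r^d$ partitions of $[n]$. On the list, every box is a disjoint union of at most $(2rb)^d=O(n^\alpha)$ of their cells. In this proof, constants depend on $d$ and $\alpha$.

Call a cell *light* if it has fewer than $n^{2\alpha}$ points. In each partition, merge the light cells into one. This leaves $q=O(n^{1-2\alpha})$ cells. Apply Theorem 1 with $\epsilon=\alpha$, obtaining an exponent $c'$ and a matrix $\mathbf K'$. Let $\mathbf K$ be $\mathbf K'$ with its diagonal set to zero, and let $c=c'/2$.

On the list, $f$ is a combination of $O(kn^\alpha)$ original cells, with coefficients at most $k$ in absolute value. Dropping the light cells gives a function $f'$ that differs from $f$ at $O(kn^{3\alpha})=O(n^{1-2\alpha})$ points.

Consider the $n+1$ shifts $t=j\rho/(2n)$, for $0\le j\le n$. Each point has $|f'(x_i)+t|<\rho/(4n)$ for at most one of them, so some shift has no such point. Fix that shift and let $y'_i=\operatorname{sign}(f'(x_i)+t)$.

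The constant function is the sum of the cell indicators of one partition. So $\mathbf y'$ is realized as in Theorem 1 with weights at most $4n(k+1)/\rho\le\exp(n^{c'})$. Hence $\mathbf y'^\top\mathbf K\mathbf y'\ge n^{1-\alpha}-q$.

We have $y_i'=y_i$ whenever $f'(x_i)=f(x_i)$ and $y_if(x_i)>\rho$. Flipping one label changes the quadratic form by at most 4. Therefore

$$\mathbf y^\top\mathbf K\mathbf y\ge n^{1-\alpha}-O(n^{1-2\alpha})-4\,\big|\{i:y_if(x_i)\le\rho\}\big|,$$

which gives the lemma for large $n$. ∎

## A.3 Proof of Lemma 5

Let $Q$ be the maximizer in (3) at $F$, and let $Q'$ be feasible. By first-order optimality and Pinsker's inequality, the objective at $Q'$ is at most $\Psi_\omega(F)-\frac12\|Q'-Q\|_1^2$. Replacing $F$ by $F+\gamma h$ adds to it

$$-\gamma\,\mathbb E_{Q'}[yh(x)]\le-\gamma^2+\gamma\|Q'-Q\|_1.$$

Thus $\Psi_\omega(F+\gamma h)\le\Psi_\omega(F)-\gamma^2/2$. Since $\Psi_\omega(0)=0$, after $T$ updates we have $\Psi_\omega(F)<-\log m$.

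If $\widehat R_S(F)\ge\omega$, the uniform distribution on the misclassified examples would be feasible. It would give $\Psi_\omega(F)\ge-\log m$, a contradiction. ∎

## A.4 Proof of Theorem 2

*Training error.* Fix $S$. Call a pair $(n,\omega)$ used by the algorithm *good* if there are $k$, $f\in\mathcal F_k$ and $\rho\in(0,1]$ with

$$k\le n^{1-5\alpha},\qquad\log(1/\rho)\le n^c,\qquad\widehat R_{S,\rho}(f)\le\omega\gamma_n/2.$$

For a good pair, every feasible $Q$ gives mass at most $\gamma_n/2$ to $\{yf(x)\le\rho\}$. By (2) and Lemma 4, the expected edge of a random predictor is at least $4\gamma_n-2\gamma_n=2\gamma_n$. Edges are at most 1, so the edge is at least $\gamma_n$ with probability at least $\gamma_n$.

A round thus fails to find such a predictor with probability at most $\delta/(2m^3)$, and there are at most $m^3$ rounds in all. By Lemma 5, with probability at least $1-\delta/2$, every good pair has $\widehat R_S(F_{n,\omega})<\omega$.

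*Generalization.* We use sample compression [Littlestone and Warmuth, 1986, Freund, 1995]. Given $n$, a function $F_{n,\omega}$ is described by $T_n$ lists, each consisting of $n-1$ sample indices and one position. There are at most $m^{nT_n}$ such descriptions.

For a fixed description, at least $m/2$ examples are unused, and they are independent of the function $F$ described. By the Chernoff bound, the error on them is at most $R(F)/2$ with probability at most $e^{-mR(F)/16}$. That error is also at most $2\widehat R_S(F)$. A union bound over descriptions and over $n$ shows that, with probability at least $1-\delta/2$, all pairs satisfy

$$R(F_{n,\omega})\le4\Big(\widehat R_S(F_{n,\omega})+\frac{4nT_n\log m}m\Big)+\frac{16\log(2m/\delta)}m. \tag{16}$$

*Selection.* Assume that both events hold. Let $p=1/c$, and fix $k$, $f$ and $\rho$. Let $n$ be the smallest power of two that is at least $\max(n_0,\kappa^{1/(1-5\alpha)})$. By the choice of $\alpha$,

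$$1/\gamma_n=O_{d,\epsilon}(\kappa^\epsilon),\qquad nT_n=O_{d,\epsilon}(\kappa^{1+\epsilon}\log m).$$

Let $\omega_0=\max\{1/m,\ 2\widehat R_{S,\rho}(f)/\gamma_n\}$. If $\omega_0>1$ or $2nT_n>m$, the claimed bound exceeds 1 for a large enough $C$. Otherwise, the algorithm uses a good pair $(n,\omega)$ with $\omega_0\le\omega\le2\omega_0$. Its output minimizes the right side of (16), so

$$R(F)\le8\omega_0+\frac{16\,nT_n\log m+16\log(2m/\delta)}m.$$

This is the stated bound.

The algorithm and its output call the rule of Lemma 4 at most $(m\log(1/\delta))^{O(1)}$ times, on lists of at most $m$ points. This gives the running time. ∎
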